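# An Asymptotically Sharp Lower Bound for RIC in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper bounds the restricted isometry constant (RIC) of an arbitrary real $m\times n$ matrix from below. If $s/n\to p\in(0,1)$ and $m\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, then**

$$\delta_s\ \ge\ \frac{1-T(p)}{1+T(p)}-o(1),$$

**where $T(p)$ is the share of the energy of a long Gaussian vector that remains after its largest $pn$ entries are removed. The bound is attained in the limit $\varepsilon\to0$. It gives the exact asymptotic range of $k/n$ in which a recovery condition $\delta_{k+ak}<b$ can hold for a matrix that saves some fixed fraction of the measurements. For $\delta_{2k}<0.5746$ the critical value of $n/k$ is about $7.85$, and for the optimal condition $\delta_{2k}<1/\sqrt2$ it is about $5.78$. A hypothesis on $d=n-m$ is necessary. If $2\le s\le n/4$, $L=\ln(n/s)$ and $1\le d\le n^{1/(60L)}$, the smallest RIC has order $(s/n)\sqrt{\min\{d,L\}}$, whereas tight frames with $d<s$ cannot go below order $(s/n)\min\{d,L\}$.**

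***Index Terms*—compressed sensing, restricted isometry constant, lower bound, tight frame, hypercontractivity**

## I. Introduction

Compressed sensing seeks a $k$-sparse vector $x\in\mathbb R^n$ from measurements $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. The usual decoder is $l_1$ minimization,

$$\min\|x\|_1\quad\text{s.t. }\Phi x=y. \tag{1}$$

Guarantees for (1) are often expressed through the *restricted isometry constant* $\delta_s$ of Candès and Tao [8]. It is the least number such that

$$(1-\delta_s)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_s)\|x\|_2^2 \tag{2}$$

for all $s$-sparse $x$. We round non-integer orders up and read orders above $n$ as $n$.

Zhou, Kong and Xiu [19] obtained exact recovery under

$$\delta_{k+ak}<\frac32-\frac{1+\sqrt{(4a+3)^2-8}}{8a},\qquad a>\frac38. \tag{3}$$

Their argument also uses $\delta_{8ak}\le1$, and their results are recorded in [6] with the joint hypothesis $\delta_{8ak}<1$. They asked how far the value $0.5746$ at $a=1$ can be raised, and pointed to the bound $0.656$ of Mo and Li [14] for $n\le4k$. Cai and Zhang [6] then proved that

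$$\delta_{k+ak}<\sqrt{a/(1+a)} \tag{4}$$

suffices, and that for $a\ge1/3$ this constant cannot be raised uniformly in $k$. Lower orders were settled in [18].

The right-hand side of such conditions is therefore understood. How much sparsity an improved bound can certify depends on the left-hand side, that is, on

$$\delta^*(m,n,s):=\inf_{\Phi\in\mathbb R^{m\times n}}\delta_s(\Phi).$$

Lower bounds for this quantity that hold up to constant factors are given in [11, Theorem 6.8 and Corollary 10.8], and further deterministic bounds in [15]. Gaussian matrices are studied in [3], [13]. Bukh and Cox [5] treated the coherence, which corresponds to $s=2$, when $n-m$ is small. To our knowledge, no earlier result finds the limit of $\delta^*$ when both $n-m$ and $s$ grow and $s$ is proportional to $n$.

Let $g$ be a standard normal variable. For $p\in(0,1)$ define $z_p$ by $\mathbb P(|g|>z_p)=p$, and put

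$$T(p):=\mathbb E\,g^2\mathbf 1_{\{|g|\le z_p\}},\qquad \Delta(p):=\frac{1-T(p)}{1+T(p)}. \tag{5}$$

The function $\Delta$ is a continuous increasing bijection of $(0,1)$. Throughout, $d:=n-m\ge1$, and $c,C$ denote positive absolute constants. Our main result is the following.

**Theorem I.1.** *Let $m$ and $s$ depend on $n$, with $s/n\to p\in(0,1)$ as $n\to\infty$.*

*(i) If $\ln(n/d)=o(\sqrt{\ln n})$, in particular if $m\le(1-\varepsilon)n$ for a fixed $\varepsilon>0$, then*

$$\liminf\delta^*(m,n,s)\ge\Delta(p).$$

*(ii) If $d/n\to\varepsilon\in[0,1)$, then*

$$\limsup\delta^*(m,n,s)\le\Delta(p)+C\sqrt{\varepsilon\ln(e/\varepsilon)},$$

*where the last term is $0$ for $\varepsilon=0$.*

*In particular, $\delta^*(m,n,s)\to\Delta(p)$ when $d/n\to0$ and $\ln(n/d)=o(\sqrt{\ln n})$.*

**Corollary I.2.** *Fix $a>0$ and $b,\kappa\in(0,1)$. Put $k=\lfloor\kappa n\rfloor$ and $\kappa_*=\Delta^{-1}(b)/(1+a)$.*

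*(i) If $\kappa>\kappa_*$, then for every $\varepsilon>0$ and all large $n$, no matrix with $m\le(1-\varepsilon)n$ satisfies $\delta_{k+ak}<b$.*

*(ii) If $\kappa<\kappa_*$, then for some $\varepsilon>0$ and all large $n$, some matrix with $m\le(1-\varepsilon)n$ satisfies it.*

*If $\delta_{8ak}<1$ is also required, both statements hold with $\min\{\kappa_*,1/(8a)\}$ in place of $\kappa_*$.*

Table I evaluates the critical ratios. For $a\ge1/3$, no valid condition $\delta_{k+ak}<b$ with $b$ independent of $k$ has a smaller critical ratio than (4).

| $a$ | bound (3) | critical $n/k$ for (3) | with $\delta_{8ak}<1$ | bound (4) | critical $n/k$ for (4) |
|---|---|---|---|---|---|
| 1 | 0.5746 | 7.85 | 8 | 0.7071 | 5.78 |
| 1.5 | 0.7047 | 7.26 | 12 | 0.7746 | 6.21 |
| 2 | 0.7731 | 7.48 | 16 | 0.8165 | 6.77 |
| 3 | 0.8445 | 8.45 | 24 | 0.8660 | 8.02 |

TABLE I. ROUNDED CRITICAL RATIOS FROM COROLLARY I.2.

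Part (ii) of Theorem I.1 is a standard estimate for a *tight frame*, meaning a matrix with $\Phi\Phi^T$ a multiple of the identity. Related Gaussian computations appear in the study of erasure-robust frames [10], [17]. The substance of the theorem is that no other matrix does better. The difficulty is that (2) allows $\|\Phi\|^2$ to be of order $n/s$. The next theorem shows that this freedom really can be exploited when the kernel is smaller.

**Theorem I.3.** *Let $2\le s\le n/4$, $L=\ln(n/s)$ and $\mu=\min\{d,L\}$.*

*(i) Every $m\times n$ matrix has $\delta_s\ge c\,(s/n)\sqrt\mu$.*

*(ii) If $2^d\le n$ or $d\le n^{1/(60L)}$, some $m\times n$ matrix has $\delta_s\le C\,(s/n)\sqrt\mu$.*

*(iii) If $d<s$, every $m\times n$ tight frame has $\delta_s\ge c\,(s/n)\,\mu$.*

We have $\Delta(p)\sim p\ln(1/p)$ as $p\to0$. Thus, for small fixed $p$, the conclusion of Theorem I.1(i) fails even for kernels of polynomially growing dimension. In that range tight frames lose a factor of order $\sqrt{\ln(1/p)}$.

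Section II collects four inequalities, Section III proves the results above, and Section IV discusses what remains open.

## II. Key Inequalities

We write $\|\cdot\|$ for the operator norm, $\circ$ for the entrywise product, and $Z^{\circ l}$ for the $l$-th entrywise power of $Z$.

The first inequality says that, for a sparse matrix, a bound on sparse vectors controls nearly the whole spectrum. Comparing traces of powers with small sets is an idea we take from Arora, Barak and Steurer [1].

**Proposition II.1. (Trace Inequality)** *Let $A$ be a symmetric matrix of order at most $n$ with at most $D$ nonzero entries in each row. Suppose $|x^TAx|\le b\|x\|_2^2$ for all $s$-sparse $x$, and let $r\ge1$ be an integer with $(D+1)^r\le s$. If $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le d$, then*

$$\operatorname{tr}(AQ)\le b\,d\,(n/d)^{1/(2r)}.$$

**Proof** Join two indices when the corresponding entry of $A$ is nonzero. The ball $S$ of radius $r$ about an index $i$ has at most $(D+1)^r\le s$ elements. Let $A_S$ be $A$ with the entries outside $S\times S$ set to zero, so that $\|A_S\|\le b$.

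The vectors $e_i,Ae_i,\dots,A^re_i$ are all supported in $S$. Hence $A^re_i=A_S^re_i$, and

$$\operatorname{tr}A^{2r}=\sum_i\|A^re_i\|_2^2\le n\,b^{2r}.$$

The eigenvalues of $Q$ lie in $[0,1]$ and sum to at most $d$. Hölder's inequality for Schatten norms now gives $\operatorname{tr}(AQ)\le (nb^{2r})^{1/(2r)}d^{\,1-1/(2r)}$. □

A Gram matrix need not be sparse. It becomes nearly so after entrywise multiplication by a power of a suitable correlation matrix.

**Lemma II.2.** *Let $G,Z,Q$ be positive semidefinite matrices of the same order, at most $n$. Assume that*

- *$\|G\|\le B$, and $x^TGx\le\beta\|x\|_2^2$ for all $s$-sparse $x$;*
- *$Z_{ii}=1$ and $\sum_jZ_{ij}^2\le\Lambda$ for every $i$;*
- *$Q\preceq I$ and $\operatorname{tr}Q\le d$.*

*Let $\eta>0$, and let $r\ge1$ be an integer with $(1+B^2\Lambda^2/\eta^2)^r\le s$. Then for every integer $l\ge2$,*

$$\operatorname{tr}\big((G\circ Z^{\circ l})Q\big)\le d\left[(\beta+\eta)(n/d)^{1/(2r)}+\eta\right]. \tag{6}$$

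**Proof** Put $H=G\circ Z^{\circ l}$. By the Schur product theorem, $Z^{\circ l}=\mathbb E\,\xi\xi^T$ for a random vector $\xi$ with $\mathbb E\xi_i^2=1$. For $s$-sparse $x$ it follows that

$$0\le x^THx=\mathbb E\,(\xi\circ x)^TG(\xi\circ x)\le\beta\|x\|_2^2.$$

Let $\tau=\eta/(B\sqrt\Lambda)$. Write $H=A+E$, where $A$ keeps the entries with $|Z_{ij}|>\tau$ and $E$ keeps the others. Each row of $A$ has at most $\Lambda/\tau^2=B^2\Lambda^2/\eta^2$ nonzero entries. Since $l\ge2$ and $|Z_{ij}|\le1$,

$$\sum_j|E_{ij}|\le\tau\sum_j|G_{ij}||Z_{ij}|\le\tau B\sqrt\Lambda=\eta .$$

As $E$ is symmetric, $\|E\|\le\eta$. Therefore $\operatorname{tr}(EQ)\le\eta d$, and Proposition II.1 applies to $A$ with $b=\beta+\eta$. Adding the two bounds gives (6). □

The remaining two lemmas are used for Theorem I.3. Below, $h_S$ agrees with $h$ on $S$ and vanishes elsewhere.

**Lemma II.3.** *Let $V\subset\mathbb R^n$ be a subspace of dimension $d$, let $1\le t\le n/4$ be an integer, and let $q\in\{1,2\}$. There are a nonzero $h\in V$ and a set $S$ with $|S|\le t$ such that*

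$$\|h_S\|_q^q\ge c\,\frac tn\,\min\{d,\ln(n/t)\}^{q/2}\,\|h\|_q^q .$$

**Proof** There are weights $\nu_i\ge0$ with sum $1$ and unit vectors $u_i\in\mathbb R^d$ such that

$$\sum_i\nu_iu_iu_i^T=\frac1dI,\qquad V=\Big\{\big(\nu_i^{1/q}\langle u_i,\theta\rangle\big)_{i\le n}:\theta\in\mathbb R^d\Big\}.$$

For $q=2$ this comes from any orthonormal basis of $V$. For $q=1$ it is Lewis's theorem [12].

Let $\theta$ be uniform on the sphere of radius $\sqrt d$, and put $y_i=\langle u_i,\theta\rangle$ and $h_i=\nu_i^{1/q}y_i$. Then $\sum_i\nu_iy_i^2=1$, so $0<\|h\|_q^q\le1$ for every $\theta$.

Each $y_i$ has the law of $\sqrt d\,g_1/(g_1^2+\dots+g_d^2)^{1/2}$, with independent standard normal $g_j$. Put $z=z_{2t/n}$. Since $2t/n\le1/2$, we have $z^2\ge c\ln(n/t)$. By independence and Markov's inequality, the event

$$|g_1|>z,\qquad \sum_{j\ge2}g_j^2\le2d$$

has probability at least $t/n$. Hence $\mathbb P(|y_i|\ge w)\ge t/n$, where $w^2=\min\{d,z^2\}/3$.

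The indices with $\nu_i\ge1/(2n)$ have total weight at least $1/2$. Averaging over $\theta$, we find a $\theta$ for which

$$J=\{i:\nu_i\ge1/(2n),\ |y_i|\ge w\}$$

has weight at least $t/(2n)$. Take $S=J$ if $|J|\le t$, and otherwise take any $t$ elements of $J$. In both cases $S$ has weight at least $t/(2n)$, so $\|h_S\|_q^q\ge w^qt/(2n)$. □

Give the cube $\{-1,1\}^d$ the uniform probability measure. For $A\subset\{1,\dots,d\}$ write $\chi_A(\omega)=\prod_{j\in A}\omega_j$ and $\hat F(A)=\mathbb EF\chi_A$. Beckner's complex hypercontractive inequality [2] states that, for $0<\rho\le1$, $q=1+\rho^2$ and $1/q+1/q'=1$,

$$\Big\|\sum_A(\mathrm i\rho)^{|A|}\hat F(A)\chi_A\Big\|_{L^{q'}}\le\|F\|_{L^q}. \tag{7}$$

For $0<p\le1/4$ set $L=\ln(1/p)$, $\mu=\min\{d,L\}$ and $\rho=1/(2\sqrt\mu)\le1/2$. Define

$$\lambda_A=\begin{cases}(-\rho^2)^{(|A|-1)/2},&|A|\text{ odd},\\ 0,&|A|\text{ even}.\end{cases} \tag{8}$$

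Alternating multipliers on odd degrees also occur in work on the Grothendieck constant [4]. Let $\mathcal F_p$ be the compact convex set of real functions on the cube with

$$\|F\|_{L^q}\le p^{1/q-1/2}\quad\text{for all }1\le q\le2.$$

**Lemma II.4.** *Every $F\in\mathcal F_p$ satisfies*

$$\Big|\sum_A\lambda_A\hat F(A)^2\Big|\le2\sqrt e\;p\sqrt\mu .$$

**Proof** The sum equals $\rho^{-1}\operatorname{Im}X$, where $X=\sum_A(\mathrm i\rho)^{|A|}\hat F(A)^2$.

If $L\le d$, then (7) and Hölder's inequality give

$$|X|\le\|F\|_{L^{1+\rho^2}}^2\le p^{(1-\rho^2)/(1+\rho^2)}\le p\,e^{2\rho^2L}=\sqrt e\,p .$$

If $d<L$, write $X=\mathbb E\,F(\omega)F(\omega')\prod_j(1+\mathrm i\rho\,\omega_j\omega'_j)$ with independent $\omega,\omega'$. Then

$$|X|\le(1+\rho^2)^{d/2}\|F\|_{L^1}^2\le e^{1/8}p .$$

Multiplying by $\rho^{-1}=2\sqrt\mu$ finishes the proof. □

## III. Proof of the Main Results

**Proof of Theorem I.1(i)** It suffices to consider a sequence of matrices whose constants $\delta=\delta_s(\Phi)$ are below $1$ and converge to some $\delta_\infty$, and to show that $\delta_\infty\ge\Delta(p)$. We threshold a Gaussian null vector and estimate the image of the result from both sides.

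Let $G=\Phi^T\Phi$. Splitting a vector into $\lceil n/s\rceil$ pieces that are $s$-sparse shows that $\|G\|\le2\lceil n/s\rceil$. So $\|G\|\le B:=2/p+4$ for large $n$.

Fix $\eta\in(0,1)$ and $p'\in(0,p)$, and write $z=z_{p'}$ and $T'=T(p')$. Let $P$ be the orthogonal projector onto a $d$-dimensional subspace of $\ker\Phi$, and put

$$J=\{i:P_{ii}\ge\eta d/n\},\qquad Z_{ij}=\frac{P_{ij}}{\sqrt{P_{ii}P_{jj}}}\quad(i,j\in J).$$

Since $\sum_jP_{ij}^2=P_{ii}$, we have

$$\sum_{i\notin J}P_{ii}\le\eta d,\qquad \sum_{j\in J}Z_{ij}^2\le\Lambda:=\frac n{\eta d}\quad(i\in J). \tag{9}$$

Let $h$ be a centered Gaussian vector with covariance $P$, so that $\Phi h=0$. The variables $y_i=h_i/\sqrt{P_{ii}}$, $i\in J$, are standard normal with correlation matrix $Z$. Define

$$x=h_S,\qquad S=\{i\in J:|y_i|>z\}.$$

We use the following classical identity. If $f=\sum_l\gamma_lH_l$ in the orthonormal Hermite basis, then

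$$\mathbb Ef(y_i)f(y_j)=\sum_l\gamma_l^2Z_{ij}^l. \tag{10}$$

*Step 1: lower estimate.* We have $\mathbb E|S|\le p'n$. The indicator of $\{|y|>z\}$ is even and has variance at most $1$. By (10), its covariance at $y_i$ and $y_j$ is at most $Z_{ij}^2$. Thus $\operatorname{Var}|S|\le n\Lambda$. Since $\Lambda=n^{o(1)}$,

$$\mathbb P(|S|>s)\le\frac{n\Lambda}{(s-p'n)^2}\to0 .$$

Also $\mathbb E\|h\|_2^4\le3d^2$, so the Cauchy–Schwarz inequality gives $\mathbb E\|x\|_2^2\mathbf 1_{\{|S|>s\}}=o(d)$. By (9), $\mathbb E\|x\|_2^2\ge(1-T')(1-\eta)d$. Applying (2) on the event $|S|\le s$, we obtain

$$\mathbb E\|\Phi x\|_2^2\ge(1-\delta)\big[(1-T')(1-\eta)-o(1)\big]d. \tag{11}$$

*Step 2: upper estimate.* Let $\gamma_l$ be the Hermite coefficients of the odd function $f(y)=y\mathbf 1_{\{|y|>z\}}$. Both $\gamma_1=\mathbb E\,gf(g)$ and $\sum_l\gamma_l^2=\mathbb Ef(g)^2$ equal $1-T'$. Hence

$$\sum_{l\ge3}\gamma_l^2=T'(1-T'). \tag{12}$$

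Let $G_J$ and $P_J$ be the principal submatrices on $J$. By (10), $\mathbb Ex_ix_j=P_{ij}\sum_l\gamma_l^2Z_{ij}^{l-1}$ for $i,j\in J$. Therefore

$$\mathbb E\|\Phi x\|_2^2=\gamma_1^2\operatorname{tr}(G_JP_J)+\sum_{l\ge3}\gamma_l^2\operatorname{tr}\big((G_J\circ Z^{\circ(l-1)})P_J\big). \tag{13}$$

The first term is small because $h$ is a null vector:

$$\operatorname{tr}(G_JP_J)=\mathbb E\|\Phi h_J\|_2^2=\mathbb E\|\Phi h_{J^c}\|_2^2\le B\eta d .$$

For the other terms, apply Lemma II.2 with $\beta=1+\delta$, $Q=P_J$ and

$$r=\left\lfloor\frac{\ln s}{\ln(1+B^2\Lambda^2/\eta^2)}\right\rfloor .$$

With $\eta$ fixed, the denominator is $O(1+\ln(n/d))$. The hypothesis on $d$ gives $r\to\infty$ and

$$\frac{\ln(n/d)}r=O\!\left(\frac{(1+\ln(n/d))^2}{\ln n}\right)\to0 .$$

So every trace with $l\ge3$ in (13) is at most $(1+\delta+2\eta+o(1))d$, uniformly in $l$. With (12), this yields

$$\mathbb E\|\Phi x\|_2^2\le\big[B\eta+T'(1-T')(1+\delta+2\eta)+o(1)\big]d. \tag{14}$$

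Compare (11) with (14) and divide by $d$. Let $n\to\infty$, then $\eta\to0$, and then $p'\to p$. The result is $1-\delta_\infty\le T(p)(1+\delta_\infty)$, which is $\delta_\infty\ge\Delta(p)$. □

**Proof of Theorem I.1(ii)** Let $\sigma(v)$ be the Euclidean distance from $v$ to the set of $s$-sparse vectors. For a $d$-dimensional subspace $V$ with orthogonal projector $P$, put

$$T_V=\min_{0\ne h\in V}\frac{\sigma(h)^2}{\|h\|_2^2}.$$

Every $s$-sparse $x$ satisfies $\|Px\|_2^2\le(1-T_V)\|x\|_2^2$. Choose $\Phi\in\mathbb R^{m\times n}$ with

$$\Phi^T\Phi=\frac2{1+T_V}(I-P). \tag{15}$$

Then $\delta_s\le(1-T_V)/(1+T_V)$.

Take $V$ to be the range of an $n\times d$ standard Gaussian matrix $\Gamma$. The function $\sigma$ is $1$-Lipschitz. By the law of large numbers, its median at a standard Gaussian vector is $M=(\sqrt{T(p)}+o(1))\sqrt n$.

Put $\zeta=\sqrt{d/n}$ and fix a $\zeta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\zeta)^d$ points. By Gaussian concentration and the union bound, with probability tending to one,

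$$\sigma(\Gamma\theta)\ge M-\sqrt{2d\ln(3/\zeta)}-n^{1/4}\quad\text{for every }\theta\text{ in the net}.$$

Also $\|\Gamma\|\le\sqrt n+\sqrt d+n^{1/4}$ with probability tending to one. Passing from the net to the sphere lowers $\sigma(\Gamma\theta)$ by at most $\zeta\|\Gamma\|$. Consequently

$$\sqrt{T_V}\ge\sqrt{T(p)}-C\zeta\sqrt{\ln(3/\zeta)}-o(1),$$

and (ii) follows. □

**Proof of Corollary I.2** If $\kappa>\kappa_*$, choose $p$ with $\Delta^{-1}(b)<p<\min\{1,(1+a)\kappa\}$. Statement (i) follows from Theorem I.1(i), since $\delta_s$ is nondecreasing in $s$.

If $\kappa<\kappa_*$, apply Theorem I.1(ii) with $p=(1+a)\kappa$, $m=\lfloor(1-\varepsilon)n\rfloor$ and $\varepsilon$ small. This proves (ii).

Now consider the extra condition. If $\kappa>1/(8a)$, then $8ak>m$ for large $n$, so $\delta_{8ak}\ge1$. If $\kappa<\min\{\kappa_*,1/(8a)\}$, take $\varepsilon$ so small that also $8a\kappa<1-\varepsilon$. Almost surely every $d$ rows of $\Gamma$ are linearly independent, so $V$ contains no nonzero $m$-sparse vector. Then the matrix (15) has $T_V>0$ and $\|\Phi\|^2<2$, and hence $\delta_{8ak}\le\delta_m<1$. □

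**Proof of Theorem I.3(i) and (iii)** Write $\delta=\delta_s$.

For (i), let $t=\lfloor s/2\rfloor$ and $0\ne h\in\ker\Phi$. Divide the indices into blocks $S_0,S_1,\dots$ of size $t$, the last possibly smaller, in decreasing order of $|h_i|$. The block argument of Candès [7] gives

$$(1-\delta)\|h_{S_0}\|_2^2\le-\sum_{j\ge1}\langle\Phi h_{S_0},\Phi h_{S_j}\rangle\le\delta\|h_{S_0}\|_2\sum_{j\ge1}\|h_{S_j}\|_2\le\delta\|h_{S_0}\|_2\frac{\|h\|_1}{\sqrt t}.$$

It follows that $\|h_{S_0}\|_1\le2\delta\|h\|_1$. Lemma II.3 with $q=1$, applied to a $d$-dimensional subspace of the kernel, proves (i).

For (iii), we may assume $\Phi\ne0$. Then $\Phi^T\Phi=\gamma(I-P)$, where $\gamma>0$ and $P$ projects onto the $d$-dimensional kernel. Since $s>d$, some nonzero $s$-sparse vector is orthogonal to the kernel. Thus $\gamma\le1+\delta$.

Lemma II.3 with $q=2$ gives a unit null vector $h$ and a set $S$ with $|S|\le s$ and $w:=\|h_S\|_2^2\ge c(s/n)\mu$. The unit vector $x=h_S/\sqrt w$ satisfies $\|Px\|_2^2\ge\langle x,h\rangle^2=w$. Hence $1-\delta\le(1+\delta)(1-w)$, and so $\delta\ge w/2$. □

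**Proof of Theorem I.3(ii)** Put $p=s/n$ and use the multipliers (8). Suppose $U$ has $n$ rows and orthonormal columns, indexed by a family of subsets of $\{1,\dots,d\}$ that contains all singletons. Let $K=\operatorname{diag}(\lambda_A)$ on this family.

We have $\lambda_A=1$ for the $d$ singletons and $|\lambda_A|\le1/4$ otherwise. So $I-UKU^T$ is positive semidefinite of rank $n-d=m$, and it equals $\Phi^T\Phi$ for some $\Phi\in\mathbb R^{m\times n}$. For this matrix,

$$\delta_s=\max\big\{|\langle U^Tx,KU^Tx\rangle|:\ x\text{ is }s\text{-sparse},\ \|x\|_2=1\big\}. \tag{16}$$

It remains to choose $U$.

*Case 1: $2^d\le n$.* Let $n'=2^d\lfloor n/2^d\rfloor\ge n/2$. List the points of the cube as $\omega^1,\dots,\omega^{n'}$, each equally often. For all subsets $A$, set $U_{iA}=\chi_A(\omega^i)/\sqrt{n'}$ when $i\le n'$, and $U_{iA}=0$ otherwise.

For a unit $s$-sparse $x$, let $F(\omega)$ be the average of $\sqrt{n'}\,x_i$ over those $i$ with $\omega^i=\omega$. Then $(U^Tx)_A=\hat F(A)$. By the inequalities of Jensen and Hölder,

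$$\|F\|_{L^q}\le(s/n')^{1/q-1/2}\le\sqrt2\,p^{1/q-1/2},\qquad1\le q\le2.$$

Thus $F/\sqrt2\in\mathcal F_p$. Lemma II.4 and (16) give $\delta_s\le4\sqrt e\,p\sqrt\mu$.

*Case 2: $2^d>n$ and $d\le n^{1/(60L)}$.* Here $d\ge4$, so $\ln n>60L$. In particular, $1/p<n^{1/60}$ and $n>4^{60}$.

Use the subsets of size at most $D=\lceil2L\rceil\le3L$. Their number $N$ satisfies

$$N\le(d+1)^D\le d^{6L}\le n^{1/10},$$

and every omitted multiplier satisfies $|\lambda_A|\le2^{-D}\le p$.

Let $\chi(\omega)\in\mathbb R^N$ list the retained characters. Choose $\omega^1,\dots,\omega^n$ independently and uniformly, and let $W$ have rows $\chi(\omega^i)/\sqrt n$. The expected squared Frobenius norm of $W^TW-I$ is at most $N^2/n$. By Markov's inequality, with probability greater than $3/4$,

$$\|W^TW-I\|\le p. \tag{17}$$

We next show that $W^Tx$ is close to the compact convex set

$$\mathcal C=\{\mathbb EF\chi:F\in\mathcal F_p\}\subset\mathbb R^N .$$

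By Bessel's inequality, $\mathcal C$ lies in the unit ball. Its support function $\phi(v)=\max_{u\in\mathcal C}\langle u,v\rangle$ is therefore $1$-Lipschitz.

Fix a unit $v\in\mathbb R^N$ and put $f=\langle v,\chi\rangle$, so that $f^2\le N$. Choose $\tau\ge0$ and a function $0\le w\le1$ on the cube with $\mathbb Ew=p$, such that $w=1$ where $f^2>\tau$ and $w=0$ where $f^2<\tau$. Set

$$\Theta^2:=\mathbb Ef^2w=p\tau+\mathbb E(f^2-\tau)_+>0 .$$

For $1\le q\le2$, Hölder's inequality gives $\mathbb E|fw|^q\le\mathbb E|f|^qw\le\Theta^qp^{1-q/2}$. Hence $fw/\Theta\in\mathcal F_p$ and $\phi(v)\ge\Theta$.

By Hoeffding's inequality, outside an event of probability $\exp(-2np^4/N^2)$, all unit $s$-sparse $x$ satisfy

$$\langle W^Tx,v\rangle^2\le p\tau+\frac1n\sum_i\big(f(\omega^i)^2-\tau\big)_+\le\Theta^2+p^2\le(\phi(v)+p)^2 .$$

Apply this on a $p$-net of the unit sphere with at most $(3/p)^N$ points. Since

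$$N\ln(3/p)\le n^{1/10}\ln n,\qquad np^4/N^2\ge n^{11/15},$$

some sample satisfies (17) and all the net inequalities. Fix such a sample.

As $\|W\|\le2$, we get $\langle W^Tx,v\rangle\le\phi(v)+4p$ for every unit $v$ and every unit $s$-sparse $x$. By separation, $W^Tx$ is within distance $4p$ of $\mathcal C$.

Finally, put $U=W(W^TW)^{-1/2}$. Its columns are orthonormal, and $\|U-W\|\le p$ by (17). So $U^Tx$ is within $5p$ of some $u=\mathbb EF\chi$ with $F\in\mathcal F_p$. Both vectors lie in the unit ball and $\|K\|\le1$. Consequently

$$|\langle U^Tx,KU^Tx\rangle|\le|\langle u,Ku\rangle|+10p\le\Big|\sum_{\text{all }A}\lambda_A\hat F(A)^2\Big|+11p,$$

where the extra $p$ accounts for the omitted multipliers. Lemma II.4 and (16) give $\delta_s\le(2\sqrt e+11)\,p\sqrt\mu$. □

## IV. Conclusion

We have found the asymptotically smallest RIC of proportional order among real matrices that save some fixed positive fraction of the measurements. This settles which sparsity levels (3), (4), or any other fixed bound on one such RIC can certify for these matrices.

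In particular, consider the case $n\le4k$ singled out in [14] and [19]. If $m\le(1-\varepsilon)n$ with $\varepsilon$ fixed, then

$$\delta_{2k}\ge\Delta(1/2)-o(1),\qquad \Delta(1/2)\approx0.867 .$$

So for large $n$ no such matrix meets the bound $0.656$, or even $1/\sqrt2$. Numerically, the best critical value of $k/n$ for (4) is about $0.176$, near $a=3/4$. For comparison, $l_1$ minimization itself succeeds with suitable matrices for $k/n$ up to about $0.239$ as $\varepsilon\to0$ [9], [16].

Three questions remain. For fixed $\varepsilon>0$, Theorem I.1 leaves a gap of order $\sqrt{\varepsilon\ln(e/\varepsilon)}$. The constants in Theorem I.3 are not matched. Finally, for small fixed $p$, the optimal RIC changes from order $p\sqrt{\ln(1/p)}$ to order $p\ln(1/p)$ somewhere between $d=n^{1/(60L)}$ and $d=n\exp(-o(\sqrt{\ln n}))$, and we do not know where.
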